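# A Minimax Set-Membership Filter for Tracking in Uniform Noise, with an Order-Optimal Extension to Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** A set-membership recursion is shown to solve a minimax tracking problem exactly. The data are real, the input vectors have norm at most one, and the noise is uniform on a known interval $[-\gamma,\gamma]$. The parameter drifts as a martingale with mean square increments at most $q\le\gamma^2/6$. Among all causal filters, the least worst-case long-run excess mean square error is $(6\gamma q)^{2/3}/3$. It is attained by halving the gain of the set-membership normalized least mean squares (SM-NLMS) algorithm and lowering its error bound to $\gamma-(6\gamma q)^{1/3}$. A version that does not know $q$ has the same guarantee, whereas linear filters incur at least $\gamma\sqrt{q/3}$. For each individual sequence of unit-norm inputs, the new recursion is within 3.2% of minimax, and unmodified SM-NLMS is within a factor of 1.95 for every $q$. For unit-norm inputs and any known symmetric log-concave noise, the minimax error is determined up to absolute constants.

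## I. INTRODUCTION

The SM-NLMS algorithm of Gollamudi, Nagaraj, Kapoor, and Huang [1] changes its estimate only when the prediction error exceeds a specified bound. Its authors proved that the parameter error never increases. They suggested on this basis that the algorithm should track well, and that its step size removes the need for tuning in an unknown, changing environment.

Tracking by linear filters is well understood. Against a slow random walk of power $q$, a tuned LMS or Kalman filter has excess mean square error of order $q^{1/2}$ [2], [3]. LMS is also exactly optimal in the $H^\infty$ sense [4]. For set-membership algorithms, there are conditions under which a bounding ellipsoid retains a moving parameter [5], robustness inequalities [6], and approximate steady-state formulas [7]. With a fixed parameter and suitable random inputs, projection onto noise slabs has squared error of order about $n^{-2}$ in uniform noise [8], [9]. Time-varying error bounds have been chosen heuristically [10].

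These results do not say how well the best nonlinear filter can track, or whether a set-membership filter comes close to it. Error nonlinearities have been optimized under the approximation that the a priori estimation error is Gaussian [11], [12], and drifting perceptrons have been studied by statistical mechanics [13]. Those analyses do not give a guarantee for an arbitrary input sequence.

This paper answers both questions for martingale drift, with no excitation condition and with constants that do not depend on the filter length. In uniform noise, for $q\le\gamma^2/6$, a set-membership recursion is exactly minimax among all causal filters, and it can be tuned from the data without loss. On unit-norm inputs, the original SM-NLMS algorithm is within 3 dB of minimax at every drift power. For other symmetric log-concave noise, the hazard rate of the noise determines the order of the minimax error, and an average of set-membership updates attains that order. To the author's knowledge, these optimality results are new.

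The upper bounds start from the usual energy relation [14]. One lower bound adapts the entropy-power argument of the data-rate theorem [15]. The sharp lower bounds use a drift that restores the shape of the posterior distribution after every observation. In the Gaussian case, this drift makes the approximation of [11] exact.

Section II states the problem and gives three general bounds. Uniform noise is treated in Section III, and symmetric log-concave noise in Section IV.

## II. THE TRACKING PROBLEM

Consider real data

$$d_n=x_n^T\theta_n^*+v_n,\qquad \theta_n^*=\theta_{n-1}^*+w_n,\qquad n\ge1. \tag{1}$$

The input $x=(x_n)$ is any deterministic sequence in $\mathbb R^N$ with $\|x_n\|\le1$. It is called a *unit input* if $\|x_n\|=1$ for all $n$. A delay line filled with symbols $\pm N^{-1/2}$ is an example.

Let $\mathcal F_n$ be generated by $\theta_0^*$ and by $w_k,v_k$ for $k\le n$. The noise $v_n$ is independent of $(\mathcal F_{n-1},w_n)$ and has a known symmetric density $p$ of finite variance. A drift is *admissible at power* $q>0$ if

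$$V_0:=E\|\theta_0^*\|^2<\infty,\qquad E[w_n\mid\mathcal F_{n-1}]=0,\qquad E\|w_n\|^2\le q. \tag{2}$$

This allows the distribution of $w_n$ to depend on the past, including past noise. We also consider the *Gaussian walk*

$$\theta_0^*\sim\mathcal N(0,I),\qquad w_n=\sqrt q\,\xi_nx_n, \tag{3}$$

where the $\xi_n$ are standard normal, and $\theta_0^*$, the $\xi_n$, and the noise are all independent.

A *filter* is any rule that computes a prediction $y_n$ from the inputs and $d_1,\dots,d_{n-1}$. Its memory and computation are unrestricted. Its excess error and prediction error are

$$e_n=x_n^T\theta_n^*-y_n,\qquad \delta_n=d_n-y_n=e_n+v_n .$$

Its *risk* is $\limsup_T T^{-1}\sum_{n\le T}Ee_n^2$. The *minimax risk* $R(x,q)$ is the infimum, over filters, of the supremum of the risk over admissible drifts.

The filters constructed below have the form

$$y_n=x_n^T\theta_{n-1},\qquad \theta_n=\theta_{n-1}+f_n(\delta_n)x_n,\qquad \theta_0=0, \tag{4}$$

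where $f_n$ is determined by past data and $|f_n(\delta)|\le|\delta|$. Write

$$\psi_\tau(\delta)=\operatorname{sgn}(\delta)(|\delta|-\tau)_+,\qquad 
\varphi_f(e)=E\big[2ef(e+v)-f(e+v)^2\big],$$

where $v$ has density $p$. SM-NLMS adds $\psi_\gamma(\delta_n)x_n/\|x_n\|^2$ to the estimate. On a unit input it is (4) with $f_n=\psi_\gamma$.

**Lemma 1:** For every input and admissible drift, the recursion (4) satisfies

$$\sum_{n\le T}E\varphi_{f_n}(e_n)\le V_0+qT. \tag{5}$$

*Proof:* All second moments are finite, by induction. Since $\|x_n\|\le1$,

$$\|\theta_n^*-\theta_n\|^2\le\|\theta_n^*-\theta_{n-1}\|^2-2e_nf_n(\delta_n)+f_n(\delta_n)^2 .$$

By (2), $E\|\theta_n^*-\theta_{n-1}\|^2\le E\|\theta_{n-1}^*-\theta_{n-1}\|^2+q$. The noise $v_n$ is independent of $(e_n,f_n)$. Taking expectations and summing gives (5). ∎

Recall that a law $\nu$ precedes $\mu$ in *convex order* if $\int g\,d\nu\le\int g\,d\mu$ for all convex $g$. Strassen's theorem then provides $U\sim\nu$ and $U'\sim\mu$ with $E[U'\mid U]=U$ [16]. If $\nu$ depends measurably on a parameter, the coupling can be chosen measurably [17].

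**Lemma 2:** Let $x$ be a unit input, and let $\Pi$ be a centered law on $\mathbb R^N$ with finite second moment. Suppose that, for $\zeta\sim\Pi$ and every $n$, the variable $x_n^T\zeta$ has a fixed law $\mu$ and is independent of the component of $\zeta$ orthogonal to $x_n$.

For $e\sim\mu$ independent of $v$, put $m(\delta)=E[e\mid e+v=\delta]$ and $G=E\,m(e+v)^2$. Suppose that the conditional law of $e-m(\delta)$ given $e+v=\delta$ precedes $\mu$ in convex order for almost every $\delta$. Then there is a drift, admissible at power $G$, under which every filter has $Ee_n^2\ge\operatorname{Var}\mu$ for all $n$.

*Proof:* We construct functions $c_n$ of $d_1,\dots,d_{n-1}$ such that $\theta_n^*-c_n$ has law $\Pi$ and is independent of those data. This implies the bound. Start with $\theta_0^*\sim\Pi$, $w_1=0$, and $c_1=0$.

At time $n$, write $\theta_n^*-c_n=ex_n+\zeta_\perp$ with $\zeta_\perp$ orthogonal to $x_n$, and put $\delta=d_n-x_n^Tc_n=e+v_n$. Using only $(e,\delta)$ and fresh randomness, draw $e'$ from the Strassen coupling. Thus $E[e'\mid e,\delta]=e-m(\delta)$, and $e'$ has law $\mu$ given $\delta$. Set

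$$c_{n+1}=c_n+m(\delta)x_n,\qquad w_{n+1}=\big(e'-e+m(\delta)\big)x_n .$$

Then $E[w_{n+1}\mid\mathcal F_n]=0$, and

$$E\|w_{n+1}\|^2=\operatorname{Var}\mu-E(e-m(\delta))^2=G.$$

Finally, $\theta_{n+1}^*-c_{n+1}=e'x_n+\zeta_\perp$. The variables $e'$, $\zeta_\perp$, $\delta$, and $(d_1,\dots,d_{n-1})$ are mutually independent, which completes the induction. ∎

Below, $h$ denotes differential entropy, with natural logarithms.

**Lemma 3:** Let $p$ be log-concave. Let $\iota$ be a finite, concave, nondecreasing function such that

$$h(e+v)-h(v)\le\iota(\operatorname{Var}e)$$

for every log-concave $e$ independent of $v$. For every unit input, the risk $R$ of any filter under the Gaussian walk satisfies

$$R\ge q,\qquad 2R\,\iota(R)\ge q. \tag{6}$$

*Proof:* Write $d^n=(d_1,\dots,d_n)$, $Z_n=x_n^T\theta_n^*$, and $D_n=E\operatorname{Var}(Z_n\mid d^{n-1})$. Then $Ee_n^2\ge D_n\ge q$, which proves the first inequality.

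Given $d^{n-1}$, the joint density of $(\theta_0^*,\xi_1,\dots,\xi_n)$ is log-concave. So is that of its linear image $Z_n$. By Jensen's inequality, an observation removes entropy

$$h(\theta_n^*\mid d^{n-1})-h(\theta_n^*\mid d^n)=h(Z_n+v_n\mid d^{n-1})-h(v)\le\iota(D_n).$$

The vectors $\theta_{n-1}^*$ and $\theta_n^*$ have the same component $\zeta_\perp$ orthogonal to $x_n$. Let $A$ and $B$ be the conditional entropy powers of $Z_n$ and $Z_n-\sqrt q\,\xi_n$, given $(\zeta_\perp,d^{n-1})$. The conditional entropy-power inequality gives $A\ge B+q$, and the Gaussian maximum-entropy bound gives $A\le D_n$. Hence the drift adds entropy

$$h(\theta_n^*\mid d^{n-1})-h(\theta_{n-1}^*\mid d^{n-1})=\tfrac12\log\frac AB\ge\frac q{2A}\ge\frac q{2D_n}.$$

Also $h(\theta_T^*\mid d^T)-h(\theta_0^*)\le(N/2)\log(1+qT)$. Sum these inequalities and apply Jensen's inequality to $\bar D=T^{-1}\sum_{n\le T}D_n$:

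$$\frac q{2\bar D}-\iota(\bar D)\le\frac{N\log(1+qT)}{2T}.$$

The left side is continuous and decreasing in $\bar D$. Letting $T\to\infty$ proves (6). ∎

## III. MINIMAX SET-MEMBERSHIP ALGORITHM

In this section the noise is uniform on $[-\gamma,\gamma]$ unless stated otherwise. Put

$$D^\circ(q)=\tfrac13(6\gamma q)^{2/3}.$$

Two design criteria are compared.

*Formulation 1—Minimax Approach:* Find a filter that minimizes the supremum of the risk over all inputs and all drifts admissible at power $q$.

*Formulation 2—Central Estimate Approach:* Fix $s\in[0,\gamma]$. In (4), let the correction $f_n(\delta_n)$ be the displacement from $y_n$ to the midpoint of

$$[y_n-s,\,y_n+s]\cap[d_n-\gamma,\,d_n+\gamma].$$

If the intervals are disjoint, use the midpoint of the gap.

With $\tau=\gamma-s$, Formulation 2 gives $f_n=\psi_\tau/2$. That is,

$$\theta_n=\theta_{n-1}+\alpha_n\delta_nx_n,\qquad 
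\alpha_n=\begin{cases}\dfrac12\Big(1-\dfrac{\tau}{|\delta_n|}\Big),&|\delta_n|>\tau,\\[4pt]0,&\text{otherwise.}\end{cases} \tag{7}$$

On a unit input, this is SM-NLMS with half the step and an error bound below the noise bound.

**Theorem 1:** Let $0<q\le\gamma^2/6$ and $s=(6\gamma q)^{1/3}$. For every input and admissible drift, (7) satisfies

$$\frac1T\sum_{n\le T}Ee_n^2\le D^\circ(q)+\frac{4\gamma V_0}{3sT}. \tag{8}$$

Its expected long-run fraction of updates is at most $25s/(24\gamma)$. If all $x_n$ belong to one orthonormal basis, there is an admissible drift under which every filter has $Ee_n^2\ge D^\circ(q)$ for all $n$. Hence (7) solves Formulation 1, and the minimax value is $D^\circ(q)$.

*Proof:* For any $s\in[0,\gamma]$, write $\varphi_s$ for $\varphi_f$ with $f=\psi_{\gamma-s}/2$, and put

$$a_s=\frac{3s}{4\gamma},\qquad b_s=\frac{s^3}{12\gamma}.$$

We first show that

$$\varphi_s(e)\ge a_se^2-b_s+\big(\tfrac34-a_s\big)(|e|-2\gamma)_+^2, \tag{9}$$

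with equality for $|e|\le s$.

By symmetry, take $e\ge0$. Let $k(u)=\int_0^u(et-t^2/4)\,dt$. Integration over the noise gives

$$2\gamma\varphi_s(e)=k(e+s)-k\big(\psi_\tau(e-\gamma)\big).$$

Also $k(e+s)-k(e-s)=\frac32se^2-\frac16s^3$. Therefore

$$\varphi_s(e)-a_se^2+b_s=\frac1{2\gamma}\int_{\psi_\tau(e-\gamma)}^{e-s}\Big(et-\frac{t^2}4\Big)dt .$$

For $e\le s$, the two limits coincide. For $e>s$, they satisfy $0\le\psi_\tau(e-\gamma)\le e-s$, and the integrand is at least $3t^2/4$. For $e>2\gamma$, the interval has length $2\tau$ and lies above $e-2\gamma$. Since $3\tau/(4\gamma)=\frac34-a_s$, this proves (9).

Now take $s=(6\gamma q)^{1/3}$. Then $(q+b_s)/a_s=s^2/3=D^\circ(q)$, so (5) and (9) give (8).

Given $e_n=e$, the probability of an update is at most

$$\frac{(s+e)_++(s-e)_+}{2\gamma}=\frac s\gamma+\frac{(|e|-s)_+}{2\gamma}\le\frac s\gamma+\frac{e^2}{8\gamma s}.$$

Averaging and using (8) bounds the fraction of updates.

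For the converse, apply Lemma 2 with $\mu$ uniform on $[-s,s]$ and $\Pi$ its product in the given basis. Given $e+v=\delta$, the variable $e$ is uniform on $[-s,s]\cap[\delta-\gamma,\delta+\gamma]$. After centering, this law is $\mu$ scaled by a factor at most one, so it precedes $\mu$ in convex order. Its mean is $m(\delta)=\psi_\tau(\delta)/2$. By the equality case of (9),

$$G=E[2em-m^2]=E\varphi_s(e)=\frac{a_ss^2}3-b_s=\frac{s^3}{6\gamma}=q .$$

Since $\operatorname{Var}\mu=s^2/3$, the proof is complete. ∎

Knowing the input in advance can improve very little on Theorem 1, whatever its correlation or degree of excitation.

**Theorem 2:** For every unit input and every $q>0$:

1. $R(x,q)\ge(3/\pi)^{2/3}D^\circ(q)>0.969\,D^\circ(q)$.
2. Under the Gaussian walk, every filter has risk at least $(3/(2\pi))^{2/3}D^\circ(q)>0.61\,D^\circ(q)$.
3. Under the Gaussian walk, every filter that is affine in $d_1,d_2,\dots$ has risk at least $\gamma\sqrt{q/3}$.

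*Proof:* We use the correspondence between uniform noise and a randomly shifted quantizer [18]. The density of $e+v$ at $y$ is $P(e\in I_y)/(2\gamma)$, where $I_y=(y-\gamma,y+\gamma]$. Conditioning on $e+v=y$ amounts to conditioning on $e\in I_y$. As $y$ ranges over a coset of $2\gamma\mathbb Z$, these intervals form a partition, with endpoints $t_j=t+2\gamma j$.

We also use the following fact. If $e$ has a continuous distribution function $F$, then $L(e)=\log[F(e)/(1-F(e))]$ is standard logistic, with mean zero and variance $\pi^2/3$. Hence

$$E[eL(e)]\le\pi\sqrt{\operatorname{Var}e/3}. \tag{10}$$

*Part 1.* Apply Lemma 2 with $\Pi=\mathcal N(0,DI)$. Hargé's theorem [19] states that a law having a log-concave density with respect to a centered Gaussian precedes that Gaussian in convex order, once it is itself centered. This verifies the hypothesis of the lemma for every log-concave noise.

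The power $G$ is the average of $EM_t^2$ over $t\in[0,2\gamma)$, where $M_t$ is the conditional mean of $e$ given its cell. Put $\chi_u=\mathbf 1\{e>u\}-P(e>u)$. Since $M_t$ is a centered increasing step function of $e$,

$$M_t=\sum_j\lambda_j\chi_{t_j},\qquad 0\le\lambda_j\le4\gamma ,$$

with convergence in $L^2$. The $\chi_u$ are nonnegatively correlated, so $\sum_j\lambda_j^2E\chi_{t_j}^2\le EM_t^2$. Applying the Cauchy–Schwarz inequality to $EM_t^2=E[eM_t]=\sum_j\lambda_jE[e\chi_{t_j}]$ now gives

$$EM_t^2\le\sum_j\frac{(E[e\chi_{t_j}])^2}{E\chi_{t_j}^2}.$$

For Gaussian $e$, we have $E[e\chi_u]=DF'(u)$. Average over $t$, integrate by parts, and use (10):

$$G\le\frac{D^2}{2\gamma}\int\frac{F'^2}{F(1-F)}=\frac D{2\gamma}E[eL(e)]\le\frac{\pi D^{3/2}}{2\sqrt3\,\gamma}. \tag{11}$$

The right side equals $q$ when $D=(3/\pi)^{2/3}D^\circ(q)$.

*Part 2.* For log-concave $e$, the difference $h(e+v)-h(v)$ is the entropy of the cell containing $e$, averaged over $t$. The cell is determined by the indicators $\mathbf 1\{e>t_j\}$. Subadditivity of entropy and integration by parts give

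$$h(e+v)-h(v)\le\frac1{2\gamma}\int\big[-F\log F-(1-F)\log(1-F)\big]=\frac{E[eL(e)]}{2\gamma}.$$

By (10), Lemma 3 applies with $\iota(D)=\pi\sqrt D/(2\sqrt3\gamma)$. It yields $R^{3/2}\ge\sqrt3\gamma q/\pi$, as claimed.

*Part 3.* The risk of an affine filter under (3) depends only on the mean and variance of the noise. Replace the noise by Gaussian noise of variance $\gamma^2/3$, and apply Lemma 3 with $\iota(D)=3D/(2\gamma^2)$. ∎

Part 3 covers LMS, NLMS, RLS, and Kalman filters whose gains do not depend on the desired signal. At $q=10^{-6}\gamma^2$, for example, their worst-case risk exceeds $5.7\times10^{-4}\gamma^2$. The recursion (7) has risk below $1.11\times10^{-4}\gamma^2$ and updates on fewer than 2% of the samples in the long run.

The next theorem gives the exact worst-case risk of the algorithm of [1]. It shows that its automatic step size is nearly optimal in uniform noise.

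**Theorem 3:** Let the noise be symmetric, not necessarily uniform, with essential supremum $\gamma<\infty$. Define

$$\Phi(D)=\int_0^DP(v>\gamma-\sqrt y)\,dy .$$

The supremum of the risk of SM-NLMS, over inputs and admissible drifts, is $\Phi^{-1}(q)$.

If the noise is uniform, then for every unit input and every $q>0$,

$$\Phi^{-1}(q)<1.95\,R(x,q).$$

In that case $\Phi^{-1}(q)$ is also less than 3.1 times the risk of any filter under the Gaussian walk.

*Proof:* For $e\ge0$, we have $e-\psi_\gamma(e+v)=\min(e,\gamma-v)\in[0,e]$. By symmetry, $2e\psi_\gamma(e+v)-\psi_\gamma(e+v)^2$ is nonnegative for all $e$, and its expectation is $\Phi(e^2)$.

Normalizing the update divides this decrease of squared parameter error by $\|x_n\|^2\le1$. No update occurs if $x_n=0$. Thus (5) remains valid. The function $\Phi$ is convex and strictly increasing, so Jensen's inequality bounds the risk by $\Phi^{-1}(q)$.

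For equality, take a constant unit input, put $u^2=\Phi^{-1}(q)$, and start with $e_1=u$. After each update the output error lies in $[-u,u]$. Let the drift move it to $\pm u$ with the probabilities that preserve its mean. Then $e_n^2=u^2$ for all $n$, and the drift has power $\Phi(u^2)=q$.

For uniform noise,

$$\Phi^{-1}(q)=\begin{cases}(3\gamma q)^{2/3},&q\le8\gamma^2/3,\\ q+4\gamma^2/3,&q\ge8\gamma^2/3.\end{cases}$$

In the first range, the ratios to parts 1 and 2 of Theorem 2 are $(\sqrt3\pi/2)^{2/3}<1.95$ and $(\sqrt3\pi)^{2/3}<3.1$. In the second range, $\Phi^{-1}(q)\le3q/2$, while every filter has risk at least $q$ by (6). ∎

The value $D^\circ(q)$ can itself be reached without knowing $q$. Let $H(\delta)=\delta^2$ for $|\delta|\le3\gamma$, and $H(\delta)=6\gamma|\delta|-9\gamma^2$ otherwise. Put

$$z_n=H(\delta_n)-\frac{\gamma^2}3,\qquad \bar z_n=\frac1n\sum_{k\le n}z_k,\qquad s_{n+1}=\sqrt{3[\bar z_n]}, \tag{12}$$

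where $[\,\cdot\,]$ clips to the interval $[0,\gamma^2/3]$ and $\bar z_0=0$.

**Theorem 4:** Run (7) with error bound $\gamma-s_n$ at time $n$. In uniform noise, this filter has risk at most $D^\circ(q)$ for every input, every $0<q\le\gamma^2/6$, and every drift admissible at power $q$.

*Proof:* Let $z(e)=EH(e+v)-\gamma^2/3$. This function is convex, is at most $e^2$, and equals $e^2$ for $|e|\le2\gamma$. Its tangents at $\pm2\gamma$ show that

$$0\le e^2-z(e)\le(|e|-2\gamma)_+^2 .$$

Hence (9) implies, for every $t\in[0,\gamma]$,

$$\varphi_t(e)\ge a_tz(e)-b_t+\tfrac34\big(e^2-z(e)\big). \tag{13}$$

Put $\ell_n(t)=a_tz_n-b_t$. The point $s_{n+1}$ maximizes $\sum_{k\le n}\ell_k$ on $[0,\gamma]$. Induction on $T$ gives the "be the leader" inequality [20],

$$\sum_{n\le T}\ell_n(s)\le\sum_{n\le T}\ell_n(s_{n+1}),\qquad s\in[0,\gamma].$$

Let $u_n=|z_n|+\gamma^2/3$, so that $|\ell_n'|\le3u_n/(4\gamma)$. If $[\bar z_n]<[\bar z_{n-1}]$, then

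$$[\bar z_n]\ge\bar z_n\ge(1-1/n)[\bar z_{n-1}]+z_n/n .$$

If $[\bar z_n]>[\bar z_{n-1}]$, both inequalities are reversed. In either case the clipped mean changes by at most $u_n/n$, and so $|s_{n+1}-s_n|\le\sqrt{3u_n/n}$. By Hölder's inequality,

$$\sum_{n\le T}\big(\ell_n(s)-\ell_n(s_n)\big)\le\frac{3\sqrt3}{4\gamma}\sum_{n\le T}\frac{u_n^{3/2}}{\sqrt n}\le\frac2\gamma\Big(\sum_{n\le T}u_n^2\Big)^{3/4}. \tag{14}$$

Write $S_T=\sum_{n\le T}Ee_n^2$. Since $u_n\le6\gamma|\delta_n|+\gamma^2$, the expectation of the right side of (14) is at most $C(T+S_T)^{3/4}$, where $C$ depends only on $\gamma$.

Take $s=(6\gamma q)^{1/3}$. Since $s_n$ is determined by the past, $E\ell_n(s_n)=E[a_{s_n}z(e_n)-b_{s_n}]$. Combine (5), (13), and (14), using $a_s\le3/4$:

$$a_sS_T\le(q+b_s)T+V_0+C(T+S_T)^{3/4}.$$

This first gives $S_T=O(T)$, and then $S_T/T\le D^\circ(q)+O(T^{-1/4})$. ∎

## IV. SYMMETRIC LOG-CONCAVE NOISE

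For slow drift, the near optimality of (7) depends only on the jump of the density at its edge. The following result includes the truncated Gaussian noise simulated in [1].

**Theorem 5:** Let $p$ be symmetric and log-concave with support $[-\gamma,\gamma]$. Suppose it is Lipschitz on that interval, with $p(\gamma)=p_0>0$. Put $s=(3q/p_0)^{1/3}$. As $q\to0$, the recursion (7) has risk at most $(1+o(1))s^2/3$ for all inputs and admissible drifts. For every unit input,

$$R(x,q)\ge\big((3/\pi)^{2/3}-o(1)\big)s^2/3 .$$

The $o(1)$ terms depend only on $p$ and $q$.

*Proof:* Let $K$ be the Lipschitz constant, and put $f=\psi_\tau(e+v)/2$. If $|v|\le\tau$ or $|e|\ge s$, then $f$ lies between $0$ and $e$, so $2ef-f^2\ge0$. Otherwise $2ef-f^2\ge-3s^2$, and $v$ lies in a set of length $2s$ on which $p-p_0\le Ks$. Since $p\ge p_0$ on its support, comparison with (9) gives

$$\varphi_f(e)\ge p_0\big(\tfrac32se^2-\tfrac16s^3\big)-6Ks^4 .$$

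By Lemma 1, the risk is at most $s^2/3+4Ks^3/p_0$.

For the converse, use Lemma 2 with $\Pi=\mathcal N(0,DI)$, as in Theorem 2. Let $\rho$ and $\rho_0$ be the convolutions of $p$ and $\mathbf 1_{[-\gamma,\gamma]}$ with the $\mathcal N(0,D)$ density. Differentiation gives $m=-D\rho'/\rho$, so $G=D^2\int\rho'^2/\rho$. In particular, (11) states that $\int\rho_0'^2/\rho_0\le\pi/\sqrt{3D}$.

Now $\rho\ge p_0\rho_0$ and $|\rho'-p_0\rho_0'|\le K\rho_0$. Minkowski's inequality gives

$$G\le D^2\Big[\big(\pi p_0/\sqrt{3D}\big)^{1/2}+K(2\gamma/p_0)^{1/2}\Big]^2=(1+o(1))\frac{\pi p_0}{\sqrt3}D^{3/2}.$$

Choosing $D$ to make this bound equal to $q$ proves the claim. ∎

Now let $p$ be any symmetric log-concave density, with bounded or unbounded support. For $t\ge0$, put $S(t)=P(v>t)$. The *hazard rate* is $r(t)=p(t)/S(t)$, with $r=\infty$ where $S=0$. Log-concavity makes $r$ nondecreasing. Define

$$\Lambda(D)=E\min\{1,\,D\,r(|v|)^2\}.$$

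This function is concave and nondecreasing, with $\Lambda(0)=0$. Let $D_q$ be the unique solution of

$$D_q\,\Lambda(D_q)=q, \tag{15}$$

and let

$$g(\delta)=\int_0^\delta\min\{1,\,D_q\,r(|t|)^2\}\,dt . \tag{16}$$

Since $g'$ is even, nondecreasing in $|t|$, and at most one, $g=\int\psi_\tau\,\nu(d\tau)$ for a positive measure $\nu$ of mass at most one. Thus $g/2$ is a weighted average of the updates (7) over the error bound.

**Theorem 6:** For every symmetric log-concave noise density, every unit input, and every $q>0$,

$$D_q/216\le R(x,q)\le6D_q .$$

The recursion (4) with $f_n=g/2$ has risk at most $6D_q$ for all inputs and admissible drifts. The lower bound holds already under the Gaussian walk.

*Proof of the upper bound:* Write $\Lambda=\Lambda(D_q)=Eg'(v)$, $B=Eg(v)^2$, and $M(e)=Eg(e+v)$.

For symmetric unimodal noise, $P(|e+v|>t)\ge P(|v|>t)$. Hence $M'(e)\ge\Lambda$. Since $M(0)=0$, it follows that $eM(e)\ge\Lambda e^2$.

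Because $g$ is increasing and 1-Lipschitz,

$$\big(g(e+v)-g(v)\big)^2\le e\big(g(e+v)-g(v)\big).$$

Therefore $Eg(e+v)^2\le2eM(e)+2B$.

The standard proof of Hardy's inequality bounds $B$. Using $g'^2/r^2\le D_qg'$,

$$B=4\int_0^\infty gg'S=2E\Big[|g(v)|\frac{g'(v)}{r(|v|)}\Big]\le2\sqrt{BD_q\Lambda},$$

so $B\le4D_q\Lambda$. Consequently

$$\varphi_{g/2}(e)=eM(e)-\tfrac14Eg(e+v)^2\ge\tfrac12\Lambda\,(e^2-4D_q).$$

By Lemma 1 and (15), the risk is at most $4D_q+2q/\Lambda=6D_q$.

*Proof of the lower bound:* We show that Lemma 3 applies with

$$\iota(D)=76\Lambda(D)+32D\,r(0)^2 . \tag{17}$$

Let $e$ be log-concave with variance $D$. We may center it. Put $b=2\sqrt D$ and $V=-\log p$, taking $p$ upper semicontinuous.

Let $t_0$ be the first $t\ge0$ at which the right derivative of $V$ is at least $1/b$. That derivative is taken to be infinite at the end of the support. If there is no such point, set $t_0=\infty$ and $p(t_0)=0$. Define $W=V$ on $[-t_0,t_0]$, and $W(t)=V(t_0)+(|t|-t_0)/b$ outside.

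Then $W$ is convex and $1/b$-Lipschitz, $W\le V$, and $\int\exp(-W)\le1+2bp(t_0)$. Gibbs' inequality and $h(v)=EV(v)$ give

$$h(e+v)-h(v)\le E[W(e+v)-W(v)]+2bp(t_0). \tag{18}$$

Since $Ee=0$, Taylor's formula reads

$$EW(u+e)-W(u)=\int\kappa(y-u)\,W''(dy),\qquad \kappa(t)=E(e-t)_+-(-t)_+ .$$

A centered log-concave variable satisfies $P(|e|>t\sqrt D)\le\exp(1-t)$ [21]. Hence

$$0\le\kappa(t)\le E(|e|-|t|)_+\le\tfrac32b\exp(-2|t|/b).$$

The measure $W''$ is supported on $[-t_0,t_0]$. For $y$ in that interval and every $u$,

$$p(u)\le\exp(-W(u))\le p(y)\exp(|u-y|/b).$$

Thus $\int\kappa(y-u)p(u)\,du\le3b^2p(y)$. Integration by parts now yields

$$E[W(e+v)-W(v)]\le3b^2\int\exp(-W)\,W''(dy)=3b^2\int W'^2\exp(-W). \tag{19}$$

For $0<t<t_0$, we have $V'(t)\le1/b$, and convexity of $V$ gives $V'(t)\le r(t)$. The right side of (19) is therefore at most $3\Lambda(b^2)+6bp(t_0)$.

It remains to bound $bp(t_0)$ when $t_0<\infty$. For $0\le t\le t_0$, we have $S(t)\le(t_0-t+b)p(t)$. There are two cases.

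- If $t_0\ge b$, then $r\ge1/(2b)$ on $[t_0-b,t_0]$. Hence $bp(t_0)\le2\Lambda(b^2)$.
- If $t_0<b$, then $r(0)\ge1/(2b)$. Hence $bp(t_0)\le br(0)/2\le b^2r(0)^2$.

So (18) is at most $19\Lambda(b^2)+8b^2r(0)^2$. Since $\Lambda(4D)\le4\Lambda(D)$, this proves (17).

Let $R$ be the risk of any filter under the Gaussian walk. If $Rr(0)^2\le1$, then $Rr(0)^2\le\Lambda(R)$, and (6) gives $216R\Lambda(R)\ge q$. Otherwise $\Lambda(R)=1$, and the same inequality follows from $R\ge q$. By monotonicity of $\Lambda$ and (15), $D_q\le216R$. ∎

Theorems 3 and 6 show when unmodified SM-NLMS has the best possible order. Suppose the noise is symmetric and log-concave on $[-\gamma,\gamma]$, with $p(\gamma-t)\asymp t^{\beta-1}$ as $t\downarrow0$, where $\beta\ge1$. Then $r(\gamma-t)\asymp1/t$. For small $D$,

$$\Lambda(D)\asymp\int_0^\gamma\min(1,D/t^2)\,t^{\beta-1}dt,\qquad \Phi(D)\asymp D^{1+\beta/2}.$$

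This gives the following orders as $q\to0$, with constants depending on $p$.

| Edge exponent | Minimax risk | Worst-case risk of SM-NLMS |
|---|---|---|
| $1\le\beta<2$ | $q^{2/(2+\beta)}$ | $q^{2/(2+\beta)}$ |
| $\beta=2$ | $(q/\log(1/q))^{1/2}$ | $q^{1/2}$ |
| $\beta>2$ | $q^{1/2}$ | $q^{2/(2+\beta)}$ |

Within this family, SM-NLMS with error bound $\gamma$ is order-optimal exactly when $\beta<2$. The value 2 is also the classical boundary between irregular and regular location estimation [22].

## V. CONCLUSION

For uniform noise and martingale drift of power at most $\gamma^2/6$, a set-membership recursion of linear complexity is exactly minimax among all causal filters. Its error bound lies below the noise bound and can be adapted without knowing the drift power. On every unit input in uniform noise, the original SM-NLMS algorithm is within a factor of 1.95 of minimax. For symmetric log-concave noise, (15) gives the minimax risk on unit inputs up to absolute constants.

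The results assume real data and a known noise law, and they are worst-case over the drift. The sharpest lower bounds use a drift that depends on past noise. For drift independent of uniform noise, with $q\le\gamma^2/6$, Theorems 1 and 2 determine the minimax risk on unit inputs within a factor of 1.64. The exact constant in that case remains open.
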